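# The Optimal Training Time of Nonconvex Federated Learning on Every Symmetric Network: Nested Aggregation and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning (FL) aggregates often among nearby clients and rarely among distant ones. Its convergence analyses concern particular algorithms, so they do not determine how fast a given network can train, or whether the hierarchy is needed. We answer both questions for smooth nonconvex objectives. The network may have any topology, latencies, bit rates and computation speeds, provided its links are symmetric. The data may be non-IID, and variance reduction is allowed. We give a formula for the minimax wall-clock time over all randomized protocols and all encodings, up to polylogarithmic factors in the time and in the heterogeneity parameters. A quantized method with nested aggregation intervals attains it. The lower bound uses one objective that is hard at all scales simultaneously, together with an entropy argument showing that a single node must be well placed for every scale. For client-edge-cloud systems we obtain near-optimal aggregation intervals in closed form. With $n$ clients, the hierarchy can be faster by a factor of nearly $n^{1/3}$ than every protocol on either two-layer system.

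## I. Introduction

A client-edge-cloud system offers several ways to estimate a gradient. One client gives a quick but noisy estimate, which may also be biased. An edge server pools more data at the cost of some delay. The cloud reaches all the data at a much larger delay.

Liu, Zhang, Song and Letaief [1] analyzed quantized local SGD in this architecture, for IID data, and chose its two aggregation intervals by minimizing an upper bound on the error. They named non-IID data and unequal clients as directions for further work.

Behind this design problem is a more basic question: what is the shortest time in which a given network can train a model, by any method? An answer must cover every local update rule, schedule and quantizer. It must also cover variance reduction, which lets a slow, accurate estimate be reused across many fast steps. Several time scales then operate together, and the best set of clients differs from one scale to the next. This paper determines the optimal time in that setting.

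### A. Related Works

For one machine, the complexity of finding stationary points was settled in [2], [3]. Under mean-squared smoothness it is attained by SPIDER [4] and, up to logarithms, by nested variance reduction [5]. Our algorithm uses the normalized steps of [4] and a dyadic estimator of the kind used in [5], [6].

For intermittent communication with IID data and convex losses, the better of single-machine and minibatch accelerated SGD is nearly optimal [7]. Patel et al. [8] studied nonconvex losses with variance reduction and second-order heterogeneity. With $Q$ oracle calls per round, their upper bound contains $L\Delta/(\sqrt Q\,\varepsilon^2)$ rounds where their lower bound contains $L\Delta/(Q\varepsilon^2)$. Variance reduction with unequal worker speeds is studied in [12].

The closest works are by Tyurin and Richtárik [9], on networks with delays, and by Tyurin [10], [11], on networks with limited bandwidth. They assume only bounded variance, and their optimal methods work at a single time scale. Their lower bounds apply to zero-respecting algorithms, and those of [10], [11] restrict compression to coordinate sparsification. Removing these two restrictions is posed as a problem in [11]. Our estimation time extends the equilibrium time of [9].

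The proofs borrow flows over time [13], linear network coding and its transpose [14]–[16], the entropy method for random walks [17], and region growing [18]. Our hard instance needs only polylogarithmic dimension. Single-machine lower bounds in small dimension are already known [19].

### B. Contributions

- We characterize the minimax training time on every symmetric network in terms of the noise, the heterogeneity, and the smoothness of each (Theorem 1). The lower bound places no restriction on messages or on local computation.
- We give a quantized algorithm that attains this time by using a different group of clients at each scale.
- For client-edge-cloud systems we derive the optimal time and the aggregation intervals, and prove a polynomial advantage over two-layer systems (Theorem 2). The same calculation shows that the $1/\sqrt Q$ term of [8] is necessary.

Section II describes the system and the algorithm. Section III states the main theorem and derives it from six lemmas, which are proved in the Appendix. Section IV treats the three-layer hierarchy.

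## II. System Description

### A. FL Problem

There are $n$ clients with weights $p_i>0$ summing to one. The objective is
$$f=\sum_{i=1}^n p_if_i,\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^d .$$

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Noise).** The noise $e_i(x)=\nabla F_i(x;\xi)-\nabla f_i(x)$ has mean zero, and
$$\mathbb E\|e_i(x)\|^2\le\sigma^2,\qquad \mathbb E\|e_i(x)-e_i(x')\|^2\le\mathcal L^2\|x-x'\|^2 .$$

**Assumption 3 (Heterogeneity).** For every $i$, the map $\nabla f_i-\nabla f$ has norm at most $\zeta$ and is $\delta$-Lipschitz.

Here $\sigma,\zeta\in[0,\infty)$ and $\mathcal L,\delta\in(0,\infty]$. The setting of [1] is $\zeta=0$, $\mathcal L=\infty$. Mean-squared smoothness corresponds to $\mathcal L\asymp L$.

### B. Network and Protocols

The network is a connected undirected graph on a node set $V$. Nodes other than the clients are servers without data. Time is slotted, and the following parameters are positive integers.

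- In each slot, each endpoint of link $e$ may send $r_e$ bits, which arrive $\lambda_e$ slots later.
- At each multiple of $h_i$, client $i$ may call its oracle at two points $x,x'$. After $h_i$ slots it receives $\nabla F_i(x;\xi)$ and $\nabla F_i(x';\xi)$ for one fresh sample $\xi$.

A *protocol* knows the network and all parameters. Each message and query is an arbitrary measurable function of the node's history and of shared randomness. A node chosen in advance produces the output $\hat x$.

The *minimax time* $T^*$ is the least positive integer time at which some protocol achieves $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$ on every instance satisfying Assumptions 1–3.

The *time-expanded graph* has vertices $(v,t)$. It has arcs $(v,t)\to(v,t+1)$ of infinite capacity. For each direction of each link $e=\{v,v'\}$, it has arcs $(v,t)\to(v',t+\lambda_e)$ of capacity $r_e$.

The *transfer time* $D(v,v')$ is the least $t$ for which the maximum flow from $(v,0)$ to $(v',t)$ is at least $d$. Reversing and concatenating flows shows that $D$ is a metric. Put
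$$N_i(v,t)=\lfloor t/h_i\rfloor\cdot\mathbf 1\{D(v,i)\le t\}.$$

Over $\tau$ steps of length $\varepsilon/L$, the relevant noise and heterogeneity levels are
$$\sigma_\tau=\min\{\sigma,\ \mathcal L\tau\varepsilon/L\},\qquad \zeta_\tau=\min\{\zeta,\ \delta\tau\varepsilon/L\}.$$

For a bias tolerance $\kappa>0$, the *estimation time* $t_v(\tau;\kappa)$ is the least integer $t$ for which some probability vector $w$, supported on $\{i:N_i(v,t)\ge1\}$, satisfies
$$\zeta_\tau\|w-p\|_1\le\kappa\varepsilon,\qquad \sigma_\tau^2\sum_{i:\,w_i>0}\frac{w_i^2}{N_i(v,t)}\le\varepsilon^2. \tag{1}$$
The quantity that governs training is
$$\boxed{\ \theta(\kappa)=\min_{v\in V}\ \sup_{\tau\ge1}\ \frac{t_v(\tau;\kappa)}{\tau}\ } \tag{2}$$

**Table I. Further notation**

| Symbol | Definition |
|---|---|
| $R$ | $L\Delta/\varepsilon^2$ |
| $\tau^*$ | $\max\{1,\ \sigma L/(\mathcal L\varepsilon),\ \zeta L/(\delta\varepsilon)\}$, beyond which $\sigma_\tau=\sigma$ and $\zeta_\tau=\zeta$ |
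| $W$ | the largest of $4$, $\lvert V\rvert$, $d$, $R$, $\sigma/\varepsilon$, the $h_i$ and the $\lambda_e$ |
| $\Lambda$ | $\lceil\log_2W\rceil$ |
| $C$ | a universal constant, which may change between occurrences |

### C. Training Algorithm

Set $J_0=\lceil\log_2\tau^*\rceil$, $\kappa_0=1/(120(J_0+1))$, $\eta=\varepsilon/(16L)$ and $H=\lceil512R\rceil$. The *anchor* $v$ is a node attaining $\theta(\kappa_0)$. For $0\le j\le J_0$, let $t_j=t_v(2^j;\kappa_0)$, and let $w^j$ be corresponding weights in (1).

> **Algorithm 1: Nested aggregation with quantization**
>
> Start at $x_0=0$. For $k=0,\dots,H-1$:
>
> 1. Let $j\le J_0$ be largest such that $2^j$ divides $k$. The anchor broadcasts $x_k$ to the support of $w^j$, together with $x_{k-2^j}$ if $j<J_0$.
> 2. Each such client $i$ makes $\kappa_0^{-2}N_i(v,t_j)$ calls. It averages $\nabla F_i(x_k;\xi)$ if $j=J_0$, and $\nabla F_i(x_k;\xi)-\nabla F_i(x_{k-2^j};\xi)$ otherwise.
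> 3. It multiplies the average by $w_i^j$ and rounds each coordinate to a multiple of $\kappa_0\varepsilon/(nd)$. The network delivers the sum $S_k$ to the anchor.
> 4. The anchor sets $g_k=S_k$ if $j=J_0$, and $g_k=g_{k-2^j}+S_k$ otherwise.
> 5. It rounds the coordinates of $g_k/\|g_k\|$ toward zero to multiples of $1/(2d)$, obtaining $\hat g_k$ (zero if $g_k=0$). It sets $x_{k+1}=x_k-\eta\hat g_k$.
>
> Output $x_k$ for a uniformly random $k<H$.

## III. Convergence Analysis

### A. Challenges

The lower bound faces three difficulties.

1. *Arbitrary messages.* Progress cannot be measured by counting nonzero coordinates. We hide a sequence of random vectors, called keys, and make each detectable only by clients that nearly know its predecessor.
2. *Several scales.* Treating each $\tau$ separately gives only $\sup_\tau\min_v$ in (2). The keys must be interleaved so that all scales are needed throughout training.
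3. *Migrating computation.* A protocol need not have an anchor. We must extract one from an arbitrary flow of information.

### B. Main Result and Discussions

**Theorem 1 (Minimax training time).** There is a universal constant $c_0$ such that, on every network, if $d\ge\Lambda^{c_0}$ and $R\ge\max\{\tau^*,\Lambda^{c_0}\}$, then
$$\Lambda^{-c_0}\,R\,\theta(\Lambda^{c_0})\ \le\ T^*\ \le\ \Lambda^{c_0}\,R\,\theta(\Lambda^{-c_0}). \tag{3}$$
Algorithm 1 attains the upper bound.

**Remark 1.** For IID data, $\theta$ does not depend on $\kappa$, so $T^*=\tilde\Theta(R\theta)$, where the tilde hides powers of $\Lambda$. In general, changing $\kappa$ is equivalent to rescaling $\zeta$ and $\delta$. The value of $\theta$ can jump when a remote client becomes too important to ignore, and (3) locates such thresholds only up to a polylogarithmic factor.

**Remark 2.** In the hard instances, the bounds of Assumption 2 hold for every sample. The lower bound also remains valid if the oracle returns values and higher derivatives. The rates $r_e$ do not enter $\Lambda$ and may be arbitrarily large.

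**Remark 3.** For one client with $\zeta=0$ and $\sigma\ge\varepsilon$, formula (2) gives $\theta\asymp h_1\sigma/\varepsilon$ when $\mathcal L=L$, and $\theta\asymp h_1\sigma^2/\varepsilon^2$ when $\mathcal L=\infty$. These are the $\varepsilon^{-3}$ and $\varepsilon^{-4}$ rates of [3].

### C. Examples of System Design Guidelines

*1) Fast clients and numerous clients must be near each other.* Take $\zeta=0$, $\mathcal L=L$ and $\sigma/\varepsilon=B$. Place one client with $h_i=1$ at transfer time $B^2$ from a tightly connected group of $B^2$ clients with $h_i=B$.

For $\tau\le B$, the ratio $t_v(\tau)/\tau$ is of order $\tau$ at the fast client and $B/\tau$ in the group. Each scale is therefore served somewhere at cost $O(\sqrt B)$ per step, yet $\theta\asymp B$. By Theorem 1, no protocol can combine the two advantages.

*2) Heterogeneity sets how often distant data must be consulted.* By (1), the correction made every $\tau$ steps may omit clients of total weight about $\varepsilon/\zeta_\tau$. For $\tau$ well below $L/\delta$, it may use any clients at all, however large $\zeta$ is.

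### D. Proof Outline

The upper bound follows from two lemmas.

**Lemma 1 (Broadcast and aggregation).** Let $P>n$ be prime, and let $U$ be a set of clients within transfer time $t$ of $v$. In $t\lceil\log_2P\rceil$ slots, $v$ can broadcast a vector of $\mathbb F_P^d$ to $U$. In the same time it can obtain the sum of such vectors held by the members of $U$.

**Lemma 2 (Running time).** If $R\ge\tau^*$, Algorithm 1 succeeds with probability at least $2/3$ within $C\Lambda^3R\,\theta(\kappa_0)$ slots. In particular, $T^*\le W^C$.

For the lower bound, put
$$b=80\Lambda^3,\qquad M=3b\Lambda,\qquad d_0=\lfloor d/M\rfloor,\qquad \Gamma=C_0M^4,$$
where $C_0$ is a sufficiently large universal constant. Let $J$ be the largest integer with $4\Gamma^2b^J\le R$. The hypotheses give $1\le J\le\Lambda$ and $b^J\ge R/\Lambda^C$.

**The keys.** A $0$-block is empty. A $j$-block consists of $b$ consecutive *segments*. Each segment is a $(j-1)$-block followed by three keys of level $j$, of types 1, 2 and 3. Number the keys of one $J$-block as $c=1,\dots,K$, so that $b^J\le K\le6b^J\le R$.

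A key of level $j$ has *scale* $\ell_c=b^{j-1}$. If it is the $l$-th level-$j$ key of its $j$-block, its *rank* is $3b(j-1)+l\le M$.

Reserve disjoint groups of $d_0$ coordinates, one group $x^{(r)}$ for each rank $r$, and write $y_c=x^{(\operatorname{rank}c)}/\ell_c$. Given unit vectors $u_1,\dots,u_K\in\mathbb R^{d_0}$, say that $x$ *touches* key $c$ if $\|y_c-8u_c\|\le4$.

**Lemma 3 (Hard losses).** For each $u=(u_c)$ there is a smooth function $G(x;z)$, affine in $z=(z_1,\dots,z_K)\in(\mathbb R^{d_0})^K$, with the following properties.

- (a) $G(\cdot;u)$ is $\Gamma$-smooth, and $G(0;u)-\inf G(\cdot;u)\le\Gamma b^J$.
- (b) If $\|\nabla G(x;u)\|<1$, then $x$ touches key $K$.
- (c) The function $G(\cdot;z)-G(\cdot;z')$ has gradient norm at most $\Gamma\max_c\|z_c-z'_c\|$ and Hessian norm at most $\Gamma\max_c\|z_c-z'_c\|/\ell_c$.
- (d) For each set $S$ of keys there is a function $G^S$ that depends on $(u,z)$ only through the $u_c$ with $c\in S$ and the $z_c$ with $c-1\in S\cup\{0\}$. It equals $G$ near every point that touches no key outside $S$.

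**The instance.** For each level $j$ define
$$\nu_j=\frac{\sigma_{b^{j-1}}}{2\varepsilon\Gamma},\qquad A_j=\frac{\zeta_{b^{j-1}}}{2\varepsilon\Gamma}.$$
Call a vector $a\ge0$ on the clients *$A$-admissible* if $\sum_ip_ia_i=1$ and $|a_i-1|\le A$ for all $i$. Each key $c$ of level $j$ is given an $A_j$-admissible vector $(a_{c,i})_i$, to be chosen below.

Let $q(0,\nu)=0$, and let $q(a,\nu)=\min\{1,4a^2/\nu^2\}$ for $a>0$, with value $1$ if $\nu=0$. Write $q_{c,i}=q(a_{c,i},\nu_j)$.

Draw the $u_c$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. A sample of client $i$ is a tuple $\xi=(\xi_c)$ of vectors in the same set. Given $u$, all its coordinates are independent, and $\mathbb E\xi_c=\sqrt{q_{c,i}}\,u_c$. Set
$$z_c=\max\{a_{c,i},\nu_j/2\}\,\xi_c,\qquad F_i(x;\xi)=\frac{4\varepsilon^2\Gamma}{L}\,G\Big(\frac{Lx}{2\varepsilon\Gamma};z\Big). \tag{4}$$

Then $\mathbb Ez_c=a_{c,i}u_c$ and $\|z_c-a_{c,i}u_c\|\le\nu_j$. Since $G$ is affine in $z$, the objective $f$ is (4) evaluated at $z=u$.

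The scaling in (4) multiplies gradients by $2\varepsilon$ and Hessians by $L/\Gamma$. So Lemma 3(a) gives Assumption 1, and Lemma 3(c) gives Assumptions 2 and 3. By Lemma 3(b), every $\varepsilon$-stationary point touches key $K$. From here on, points are expressed in the rescaled variable.

**Arrival times.** Fix $T=T^*$ and truncate the time-expanded graph at time $T$. We define deterministic times $T_c(v)$, starting with $T_0\equiv0$.

A call of client $i$ is *eligible* for key $c$ if it starts no earlier than $T_{c-1}(i)$. For each eligible call, add an arc of capacity $d_0q_{c,i}$ from a new source to the vertex at which that call ends. Let $T_c(v)$ be the first $t\le T$ at which the maximum flow from the source to $(v,t)$ reaches $d_0/20$, and $\infty$ if there is none.

**Lemma 4 (No key is found early).** If a protocol succeeds on all instances (4) at time $T$ with output node $v_0$, then $T_K(v_0)\le T$.

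**Lemma 5 (One node for all scales).** Let $\rho_j=\lceil C_1\Lambda^7Tb^{j-J}\rceil$, with $C_1$ a sufficiently large universal constant. Suppose $T_K(v_0)\le T$. Then $T\ge K$, and there is a node $v$ such that, for every level $j$ and every type, some key $c$ of that level and type satisfies
$$\sum_iq_{c,i}N_i(v,\rho_j)\ge1 .$$

**Lemma 6 (Three tests).** For every positive integer $\rho$ and all $\nu,A\ge0$, there are three $A$-admissible vectors with the following property. If a node $v$ satisfies $\sum_iq(a_i,\nu)N_i(v,\rho)\ge1$ for each of them, then some probability vector $w$ supported on $\{i:N_i(v,15\Lambda\rho)\ge1\}$ satisfies
$$A\|w-p\|_1\le16,\qquad \nu^2\sum_i\frac{w_i^2}{N_i(v,15\Lambda\rho)}\le8 .$$

*Proof of Theorem 1.* Since $\theta$ is nonincreasing and $\kappa_0\ge\Lambda^{-C}$, Lemma 2 gives the upper bound.

For the lower bound, note that the radii $\rho_j$ do not depend on the coefficients $a_{c,i}$. We may therefore give the three types of level-$j$ keys the three vectors of Lemma 6 for $(\rho_j,\nu_j,A_j)$. Lemmas 4–6 then yield one node $v$ and, for each $j$, weights $w$ with
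$$\zeta_{b^{j-1}}\|w-p\|_1\le32\Gamma\varepsilon,\qquad \sigma_{b^{j-1}}^2\sum_i\frac{w_i^2}{N_i(v,15\Lambda\rho_j)}\le32\Gamma^2\varepsilon^2 .$$

Every $\tau\in[1,R]$ lies in $[b^{j-1},\Lambda^Cb^{j-1}]$ for some $j\le J$. On that interval, $\sigma_\tau$ and $\zeta_\tau$ grow by a factor of at most $\Lambda^C$. Multiplying $t$ by a positive integer multiplies each $N_i(v,t)$ by at least that integer. Using $T\ge K\ge b^J\ge R/\Lambda^C$, we get
$$t_v(\tau;\Lambda^C)\le\Lambda^C\rho_j\le\Lambda^{C}\,\tau\,T/R .$$
For $\tau\ge R\ge\tau^*$, the function $t_v$ is constant. Hence $\theta(\Lambda^C)\le\Lambda^CT^*/R$. ∎

## IV. Aggregation Interval Control

Consider a cloud linked to $s\ge2$ edge servers, each linked to $m\ge2$ clients. Let $n=sm$, $p_i=1/n$ and $h_i=h$. Client-edge links have parameters $(\lambda_1,r_1)$, and edge-cloud links have parameters $(\lambda_2,r_2)$. Put
$$D_1=\lambda_1+d/r_1,\qquad D_2=D_1+\lambda_2+d/r_2 .$$

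**Theorem 2.** Assume the hypotheses of Theorem 1, with $\mathcal L=L$, $\sigma\ge\varepsilon$, $\delta\le L$ and $\zeta\ge2\Lambda^{c_0}\varepsilon$. Then
$$T^*=\tilde\Theta\left(\frac{L\Delta}{\varepsilon^2}\left[h+\frac{h\sigma}{n\varepsilon}+\min\Big\{\frac{h\sigma}{\varepsilon},\sqrt{hD_1}\Big\}+\min\Big\{\frac{h\sigma}{m\varepsilon},\sqrt{\frac{hD_2}{m}}\Big\}+\frac{\delta}{L}D_2\right]\right). \tag{5}$$
If instead $\zeta=0$, the same holds without the last term.

*Proof.* Two clients are at transfer time $\Theta(D_1)$ if they share an edge server, and $\Theta(D_2)$ otherwise. The variance condition in (1) can be met exactly when $\sum_iN_i(v,t)\ge N:=\min\{\tau,\sigma/\varepsilon\}^2$. When $v$ is a client, the time needed for this is of order
$$h+\min\Big\{hN,\ D_1+\frac{hN}m,\ D_2+\frac{hN}n\Big\}\ \asymp\ h+\min\{hN,D_1\}+\min\Big\{\frac{hN}m,D_2\Big\}+\frac{hN}n .$$
By the triangle inequality, no other node does better by more than a constant factor. Dividing by $\tau$ and maximizing each term gives the first four terms of (5).

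Now consider the bias condition. For $\kappa=\Lambda^{c_0}$ and $\tau=2\kappa L/\delta$, it forces $\|w-p\|_1\le1/2$. The support of $w$ then includes clients of two edge servers, so $t_v\ge D_2/C$.

For $\kappa=\Lambda^{-c_0}$, the condition is vacuous when $\tau\le\kappa L/(2\delta)$. For larger $\tau$, the choice $w=p$ costs $O(h+D_2+hN/n)$. This gives the last term in both directions, and Theorem 1 finishes the proof. ∎

**Intervals.** Take IID data with $h\le D_1$ and $\sigma/\varepsilon\ge\sqrt{mD_2/h}$. By the proof, the anchor client serves scale $\tau$ alone until $h\tau^2\asymp D_1$. Its edge group then takes over until $h\tau^2/m\asymp D_2$. The client-edge and edge-cloud intervals are therefore
$$\tau_1\asymp\sqrt{D_1/h},\qquad \tau_2\asymp\sqrt{mD_2/D_1}.$$
When the edge-cloud delay dominates, the second expression has the same order as the rule obtained in [1] at zero quantization variance. Here it belongs to a protocol that is nearly optimal among all protocols. With non-IID data, the cloud period $\tau_1\tau_2$ is also capped at about $L/\delta$.

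**Value of the edge layer.** For a star of $n'$ IID clients at mutual transfer time $D'$, the same calculation gives
$$\theta\asymp h+\frac{h\sigma}{n'\varepsilon}+\min\Big\{\frac{h\sigma}{\varepsilon},\sqrt{hD'}\Big\}. \tag{6}$$
Take $\zeta=0$, $m=s^2$, $D_1\asymp h$, $D_2\asymp mh$ and $\sigma=n\varepsilon$. The hierarchy has $\theta\asymp h$. The cloud-only star $(n',D')=(n,D_2)$ and the edge-only star $(m,D_1)$ both have $\theta\asymp hn^{1/3}$.

This gain depends on the smoothness of the noise. If $\mathcal L=\infty$ and $\zeta=0$, the supremum in (2) occurs at $\tau=1$, and the better of the two stars is already nearly optimal.

Finally, a star with $D'\asymp Qh$ simulates a round of $Q$ local calls in time $O(Qh)$. By (6) and Remark 2, when $\sigma/\varepsilon\ge\sqrt Q$, at least $\tilde\Omega(R/\sqrt Q)$ rounds are needed under any finite bound on message length. So the corresponding term of [8] is necessary even for IID data.

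## V. Conclusions

Formula (2) determines the optimal time for nonconvex FL on a symmetric network, in the sense of (3). It says to choose one anchor and to correct its gradient estimate at geometrically spaced intervals, each time using the cheapest adequate group of clients.

The results are worst-case statements, and the logarithmic exponents in the lower bound are large and unoptimized. Strongly asymmetric links are not covered, nor is heterogeneity that is bounded only on average over the clients.

## Appendix: Proofs of Key Lemmas

### Lemma 1

We use the linear multicast theorem [14], [15]. It applies to a finite acyclic network with unit-capacity arcs, in which each of at most $n$ receivers has maximum flow at least $d$ from the source. Over any finite field with more than $n$ elements, a linear code then delivers $d$ source symbols to every receiver.

Apply it to the time-expanded graph with source $(v,0)$ and receivers $(i,t)$, $i\in U$. Infinite capacities may be replaced by $d$, and arcs split into unit arcs.

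The code is a linear circuit computing $x\mapsto(x,\dots,x)$. Reversing its arcs and transposing its local maps computes the transposed map $(x_i)\mapsto\sum_ix_i$, as in [16]. Since links are symmetric, the reversed graph is again the time-expanded graph.

Finally, stretch each slot to $\beta=\lceil\log_2P\rceil$ slots, so that link $e$ carries $r_e$ symbols in it. They arrive on time because $\beta-1+\lambda_e\le\beta\lambda_e$. ∎

### Lemma 2

First suppose that sums are delivered exactly. Condition on the history before a step of level $j$, and put $\tau=2^j$.

The target of $S_k$ is $\nabla f(x_k)$ if $j=J_0$, in which case $\sigma_\tau=\sigma$ and $\zeta_\tau=\zeta$. Otherwise the target is $\nabla f(x_k)-\nabla f(x_{k-\tau})$, and $\|x_k-x_{k-\tau}\|\le\tau\varepsilon/L$. The error of $S_k$ has three parts.

- Since $\sum_i(w^j_i-p_i)=0$, the bias is at most $2\zeta_\tau\|w^j-p\|_1\le2\kappa_0\varepsilon$.
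- By independence and (1), the noise has root mean square at most $2\kappa_0\varepsilon$.
- Rounding contributes at most $\kappa_0\varepsilon$.

Each $g_k$ is a sum of at most $J_0+1$ such terms, whose targets telescope to $\nabla f(x_k)$. Thus $\mathbb E\|g_k-\nabla f(x_k)\|\le\varepsilon/24$.

We have $\|\hat g_k\|\le1$ and $\langle\hat g_k,g_k\rangle\ge\|g_k\|/2$. Smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|+\frac{3\eta}2\|g_k-\nabla f(x_k)\|+\frac{L\eta^2}2 .$$
Summing over $k$,
$$\frac1H\sum_{k<H}\mathbb E\|\nabla f(x_k)\|\le\frac{2\Delta}{\eta H}+\frac\varepsilon8+L\eta\le\frac\varepsilon4 .$$
So the output fails with probability at most $1/4$.

Now transmit grid coordinates modulo a prime $P$. The coordinates of $x_k$ are at most $2dH$ grid units in absolute value. Also $\|\nabla f(x_k)\|\le\sqrt{2L\Delta}+L\eta H$, so $\mathbb E\|S_k\|\le CR\varepsilon$. By Markov's inequality and a union bound, there is a prime $n<P\le W^C$ for which all iterates and sums are recovered exactly with probability at least $11/12$. The total failure probability is at most $1/3$.

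By Lemma 1, a step of level $j$ takes at most $C(\Lambda+\kappa_0^{-2})t_j\le C\Lambda^22^j\theta(\kappa_0)$ slots. There are at most $CR/2^j$ such steps, because $2^{J_0}\le2R$. Summing over $j\le J_0\le\Lambda$ gives the time bound. Taking $w=p$ in (1) shows that $\theta(\kappa_0)\le W^C$. ∎

### Lemma 3

*The tree.* Between two keys of equal rank lies a key of higher level. So every nonempty interval of keys has a unique key of largest rank.

Build a binary tree with leaves $0,\dots,K$ and root $[0,K]$. A node $I=[\alpha,\beta]$ with $\alpha<\beta$ is split by the key $c$ of largest rank in $\{\alpha+1,\dots,\beta\}$. Its children are $I^-=[\alpha,c-1]$ and $I^+=[c,\beta]$.

Ranks strictly decrease down each path, so the depth is at most $M$. A leaf $c\ge1$ lies in the right subtree of key $c$, and a leaf $c<K$ lies in the left subtree of key $c+1$. Set $\ell_{K+1}=0$.

Levels rise by at most one from a key to the next. This has two consequences.

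- (T1) If $c$ splits $[\alpha,\beta]$, then $\sum_{c'=\alpha+1}^{\beta+1}\ell_{c'}\le2M\ell_c$. Indeed, if $c$ has level $j$, the keys $\alpha+1,\dots,\beta$ lie in one $j$-block, whose scales sum to $3jb^j\le M\ell_c$. Also $\ell_{\beta+1}\le b\ell_c$.
- (T2) Every key on the path to leaf $c-1$ has scale at least $\ell_c/b$, since the last such key is $c-1$ or $c$.

*The function.* Fix smooth nonincreasing functions $\chi,\psi$ on $[0,\infty)$. Let $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. Let $\psi$ be constant on $[0,1]$, vanish on $[4,\infty)$, and satisfy $\psi'\le-20$ on $[2,3]$. Write $\chi_c,\psi_c$ for their values at $\|y_c-8u_c\|$.

Let $\phi(y)=g(\|y\|)\,y/\|y\|$, where $g$ is smooth, $g(t)=t$ on $[0,12]$, $0\le g'\le1$, and $g$ is constant on $[13,\infty)$. Then $\|\phi\|\le13$, $\|\phi'\|\le1$ and $\|\phi''\|\le C$.

Put
$$E_{[\alpha,\beta]}=208\sum_{c=\alpha+1}^{\beta+1}\ell_c+\psi(0)\sum_{c=\alpha+1}^{\beta}\ell_c .$$
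Define $G_{[K,K]}=0$ and
$$G_{[c-1,c-1]}=-8\ell_c\big(\langle z_c,\phi(y_c)\rangle+13\big).$$
If $c$ splits $I$, define
$$G_I=-\ell_c\psi_c+(1-\chi_c)\,G_{I^-}+\chi_c\,(G_{I^+}-E_{I^-}). \tag{7}$$
Finally, let
$$G=G_{[0,K]}+\sum_r\frac{\|x^{(r)}\|^2}{2\ell(r)},$$
where the sum is over the ranks in use and $\ell(r)$ is the scale of rank $r$. This function is affine in $z$. When $z=u$, induction gives $-E_I\le G_I\le0$.

*Part (a).* The gap is at most $E_{[0,K]}\le CJb^J$. At a leaf, the gradient and Hessian have norm at most $C$.

In (7), the first and second derivatives of $\chi_c$ and $\psi_c$ are bounded by $C/\ell_c$ and $C/\ell_c^2$. By (T1),
$$|G_{I^+}-E_{I^-}-G_{I^-}|\le E_I\le CM\ell_c .$$
So the gradient bound at $I$ exceeds the larger of its children's bounds by at most $CM$, and all gradients are at most $CM^2$. The Hessian bound then grows by at most $CM^2$ per generation, and ends at most $CM^3$. The quadratic term adds at most $1$.

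*Part (b).* Let $z=u$ and $\|\nabla G(x)\|<1$. We descend from the root, maintaining that every gate $\chi$ passed so far is constant near $x$ and selects the current node.

Suppose $c$ splits the current node $I=[\alpha,\beta]$, and put $y=y_c$. Apart from $c$, the keys appearing in $G_I$ have smaller rank, except for $\beta+1$, which splits an ancestor and has larger rank. So only four terms involve the coordinates of $y$: the quadratic, $\psi_c$, $\chi_c$ and leaf $c-1$. For $y\ne8u_c$, the gradient in those coordinates is
$$y-8\pi\,\phi'(y)^{\mathsf T}u_c+\lambda\,\frac{y-8u_c}{\|y-8u_c\|}, \tag{8}$$
with $\pi\in[0,1]$ and $\lambda\ge-\psi'(\|y-8u_c\|)\ge0$. The inequality for $\lambda$ holds because $\chi'\le0$ and $G_{I^+}-E_{I^-}-G_{I^-}\le0$.

If $\|y-8u_c\|\in[2,3]$, then (8) has norm at least $20-11-8=1$, a contradiction. Hence $\chi_c$ is locally $0$ or locally $1$, and the descent continues to a leaf.

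Suppose that leaf is $c-1<K$. We turned left at key $c$, so $\|y_c-8u_c\|>3$, and (8) holds with $\pi=1$. There are two cases.

- If $\|y_c\|\le12$, then (8) is $y_c-8u_c$ times a factor of at least one, so its norm exceeds $3$.
- If $\|y_c\|>12$, then $\|y_c-8u_c\|>4$. So $\lambda=0$ and the norm exceeds $4$.

Both are impossible, so the leaf is $K$. We turned right at key $K$, which means that $x$ touches it.

*Part (c).* Let $\pi_c(x)$ be the product of the gate factors on the path to leaf $c$. These weights sum to one. With $e_c=z_c-z_c'$,
$$G(x;z)-G(x;z')=-8\sum_{c=1}^K\pi_{c-1}(x)\,\ell_c\,\langle e_c,\phi(y_c)\rangle .$$

Write $\partial_r$ for differentiation in $x^{(r)}$. Each path contains at most one gate of rank $r$. Differentiating replaces the pair $(\chi,1-\chi)$ at that gate by a pair of total norm at most $C/\ell(r)$, or $C/\ell(r)^2$ for two derivatives. Summing over the tree gives
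$$\sum_c\|\partial_r\pi_c\|\le\frac C{\ell(r)},\qquad \sum_c\|\partial_r\partial_{r'}\pi_c\|\le\frac C{\ell(r)\ell(r')}.$$

By (T2), $\pi_{c-1}$ depends on $x^{(r)}$ only if $\ell_c\le b\,\ell(r)$. The product rule now bounds the gradient by $CMb\max_c\|e_c\|$ and the Hessian by $CM^2b^2\max_c\|e_c\|/\ell_c$. Since $b\le M$, part (c) follows.

*Part (d).* Obtain $G^S$ by replacing $\chi_c$ and $\psi_c$ with zero for each $c\notin S$. This changes nothing near a point that touches no such key. The vector $u_c$ appears only in those two functions. The vector $z_c$ appears only at leaf $c-1$, whose weight contains the factor $\chi_{c-1}$ when $c>1$. ∎

### Lemma 4

We may assume that every permitted call is made. In the *censored run*, a call that client $i$ starts at time $t$ is answered using $G^S$, with $S=\{c:T_c(i)\le t\}$.

*Claim.* If $t<T_c(v)$, a point computed by $v$ at time $t$ in the censored run touches key $c$ with probability at most $e^{-d_0/8}$.

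By max-flow min-cut, some cut of capacity less than $d_0/20$ separates the source for key $c$ from $(v,t)$. Let $Y$ be its sink side. No infinite arc enters $Y$, so $Y$ contains an initial segment of each node's timeline. The same cut shows that $t'<T_c(i)$ for every $(i,t')\in Y$.

By Lemma 3(d), calls ending in $Y$ therefore depend on $u_c$ only through $\xi_c$, and only when they are eligible. Fewer than $d_0/20$ bits enter $Y$ on links. The values $q_{c,i}$ of the eligible calls ending in $Y$ sum to less than $1/20$.

Condition on the protocol's coins and on all keys and sample components with index other than $c$. Fix a value for the entering bits. Running the protocol inside $Y$ then makes the computed point a function of the eligible vectors $\xi_c$ alone.

Let $\mathbb P$ be the joint law of $u_c$ and these vectors. Let $\mathbb Q$ be the law under which they are all uniform and independent. A sign with mean $\pm\sqrt q$ has a likelihood ratio of second moment $1+q$. Hence
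$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\prod_{\text{calls}}(1+q_{c,i})^{d_0}\le e^{d_0/20}.$$

Touching key $c$ implies $y_c\neq0$ and $\langle y_c/\|y_c\|,u_c\rangle\ge\sqrt3/2$. Under $\mathbb Q$, Hoeffding's inequality bounds the probability of this by $e^{-3d_0/8}$. Cauchy–Schwarz and a union bound over the entering bits give
$$2^{d_0/20}\,e^{d_0/40}\,e^{-3d_0/16}\le e^{-d_0/8},$$
which proves the claim.

There are at most $2n(T+1)+1\le W^C$ query and output points, and $K\le W$ keys. For large enough $c_0$, we have $d_0\ge C\Lambda$. So with probability at least $9/10$, none of these points touches a key before that key's arrival time at the node concerned.

On that event, Lemma 3(d) and induction on time show that the censored and true runs coincide. If $T_K(v_0)>T$, the output would then miss key $K$. The success probability, averaged over $u$, would be at most $1/10$, a contradiction. ∎

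### Lemma 5

Put $\gamma=60\Lambda$ and $\omega=1/(40\Lambda)$.

*Step 1: a backward Markov chain.* Suppose $T_c(v)\le T$. Decompose a flow of value $d_0/20$ into $(v,T_c(v))$ into paths. A path that begins with a call of client $i$ has *span* $T_c(v)-T_{c-1}(i)\in[1,T]$.

Round each span up to the next number of the form $2^lT/K$ with integer $l\ge0$. This sorts the paths into at most $3\Lambda$ classes. Choose a class carrying flow at least $d_0/\gamma$, call its rounded span $\mu_c(v)$, and normalize its flow to a probability distribution.

A path from this distribution lies in a time window of length $\mu=\mu_c(v)$. It projects to a walk in the network of total latency at most $\mu$. The capacity constraints give
$$\mathbb E[\text{traversals of link }e]\le\frac{2\gamma r_e\mu}{d_0},\qquad \Pr(\text{the path starts at }i)\le\gamma\,q_{c,i}\lfloor\mu/h_i\rfloor. \tag{9}$$

Let $X_K=v_0$. Given $X_c$, draw such a path and let $X_{c-1}$ be its starting client. The spans telescope to $T_K(v_0)\le T$, so $T\ge K$. Each $\mu_c(X_c)$ is at most twice the span plus $T/K$. Thus $\sum_c\mu_c(X_c)\le3T$ always.

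Define the *cost* of an interval of keys as the expectation of the corresponding partial sum.

*Step 2: nested segments.* Consider a $j$-block with keys $\alpha+1,\dots,\beta$ and cost $P_j$. Put $Z=X_\alpha$. For $\alpha\le c\le c'\le\beta$, the Markov property gives
$$I(X_c;Z\mid X_{c'})=I(X_c;Z)-I(X_{c'};Z)\ge0. \tag{10}$$
The total decrease of $I(X_c;Z)$ across the block is at most $\ln n\le\Lambda$. Hence the decrease exceeds $\omega$ across at most $\Lambda/\omega=b/(2\Lambda)$ segments.

Choose the cheapest of the other segments. Its cost is at most $P_j/\big(b(1-\frac1{2\Lambda})\big)$. Select its three level-$j$ keys, and repeat inside its $(j-1)$-block.

Starting from the whole sequence, and using $(1-\frac1{2\Lambda})^J\ge1/2$, we obtain
$$P_j\le6Tb^{j-J}\qquad(1\le j\le J).$$

*Step 3: small information implies a small transfer time.* Let $c\le c'$ be indices in the segment chosen at level $j$, where the index just before its first key is also allowed. Put $U=P_j/\omega\ge1$ and $\varrho_j=41\gamma MU$. We show that
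$$\Pr\big(D(X_c,X_{c'})>\varrho_j\big)\le4\omega. \tag{11}$$

By (10), the expected relative entropy of $\operatorname{law}(Z\mid X_c)$ with respect to $\operatorname{law}(Z\mid X_{c'})$ is at most $\omega$. By the inequalities of Pinsker and Markov, their total variation distance exceeds $1/2$ with probability at most $2\omega$.

For each of the two indices, consider the conditional expectation, given the state there, of the sum of the $\mu$'s down to index $\alpha$. It exceeds $U$ with probability at most $\omega$.

Fix a pair of states for which none of these three events occurs. Run the chain down to index $\alpha$ from each state, coupled so that the endpoints agree with probability at least $1/2$. The two walks have expected total latency at most $2U$. So with probability at least $1/4$, the endpoints agree and the total latency is at most $8U$.

Condition on this event, and join one walk to the reverse of the other. This gives a random walk between the two states. By (9), it traverses link $e$ at most $16\gamma r_eU/d_0$ times in expectation.

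In each slot, inject $d_0/(16\gamma U)$ units of flow and route them according to this random walk, without waiting. Every arc of link $e$ then carries at most $r_e$. A total of $d$ units has arrived by time $8U+\lceil16\gamma Ud/d_0\rceil$. Since $d/d_0\le2M$, this is at most $\varrho_j$, which proves (11).

*Step 4: the node.* Let $c^\circ$ be a selected key of level 1, and put $v=X_{c^\circ}$. This key lies in every chosen segment. For a selected key $c$ of level $j$, consider three requirements:

1. $D(v,X_c)\le\varrho_j$;
2. $\Pr\big(D(X_{c-1},X_c)\le\varrho_j\mid X_c\big)\ge1/2$;
3. $\mu_c(X_c)\le\varrho_j$.

By (11) and Markov's inequality, they fail with probabilities at most $4\omega$, $8\omega$ and $\omega$. There are $3J$ selected keys, and $39J\omega<1$. So some realization meets all the requirements.

For that realization, the triangle inequality and (9) give
$$\gamma\sum_{i:\,D(v,i)\le2\varrho_j}q_{c,i}\lfloor\varrho_j/h_i\rfloor\ge\frac12$$
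for every selected key. For large enough $C_1$ we have $\rho_j\ge2\gamma\varrho_j$, and therefore $\sum_iq_{c,i}N_i(v,\rho_j)\ge1$. ∎

### Lemma 6

Say that $v$ *passes* $a$ if $\sum_iq(a_i,\nu)N_i(v,\rho)\ge1$. Note that $\nu^2q(a,\nu)\le4a^2$.

If $A<8$, take all three vectors identically one, and take $w_i$ proportional to $N_i(v,\rho)$. Then $A\|w-p\|_1\le16$, and
$$\nu^2\sum_i\frac{w_i^2}{N_i(v,\rho)}=\frac{\nu^2}{\sum_iN_i(v,\rho)}\le\nu^2q(1,\nu)\le4 .$$

Now let $A\ge8$. Call a set $B$ of clients *heavy* if $p(B)\ge1/A$. For a heavy set, $\mathbf 1_B/p(B)$ is admissible. Any node that passes this vector is within $\rho$ of $B$.

*The first test.* Put $k_i=\lfloor\rho/h_i\rfloor$. If $\{i:k_i=0\}$ is heavy, no node passes its normalized indicator, and the lemma holds vacuously.

Otherwise set $a_i=\min\{A,\lambda p_i/k_i\}$, with $a_i=A$ when $k_i=0$. By continuity, some $\lambda>0$ gives $\sum_ip_ia_i=1$. If a node passes this vector, then
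$$\nu^2\le4\sum_ia_i^2k_i\le4\lambda\sum_ip_ia_i=4\lambda .$$
The set $S_1=\{i:a_i=A\}$ has weight at most $1/A$, and
$$\nu^2\sum_{i\notin S_1}\frac{p_i^2}{k_i}\le\frac{\nu^2}{\lambda}\le4. \tag{12}$$

*The other two tests.* If two heavy sets are more than $2\rho$ apart, use their normalized indicators. No node passes both, and the lemma again holds vacuously. Assume from now on that no such pair exists.

Repeat the following while the remaining clients have weight more than $1/4$.

1. Pick a remaining client of weight more than $1/(4n)$, and let $B_l$ be the set of remaining clients within $2\rho l$ of it.
2. Take the first $l$ with $p(B_{l+1})\le2p(B_l)$. Necessarily $l\le\Lambda+2$.
3. Record $B_l$ as a *core*, and delete $B_{l+1}$.

The cores are pairwise more than $2\rho$ apart and have total weight at least $3/8$. Suppose none is heavy. Accumulate cores until their union first becomes heavy. That union has weight less than $2/A\le1/4$, so the remaining cores also form a heavy set, contrary to assumption.

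Hence some core $B$ is heavy. Use $\mathbf 1_B/p(B)$ for both remaining tests. The set $S_2$ of clients more than $2\rho$ from $B$ is not heavy. If $v$ passes, every client outside $S_2$ is within
$$\rho+4\rho(\Lambda+2)+2\rho\le15\Lambda\rho$$
of $v$.

Let $w$ be $p$ conditioned on the complement of $S_1\cup S_2$. This complement has weight at least $1-2/A\ge3/4$, so $A\|w-p\|_1\le4$. On the support of $w$ we have $N_i(v,15\Lambda\rho)\ge k_i\ge1$. By (12),
$$\nu^2\sum_i\frac{w_i^2}{N_i(v,15\Lambda\rho)}\le4\cdot\frac{16}9<8 .\qquad∎$$

## References

[1] L. Liu, J. Zhang, S. Song and K. B. Letaief, "Hierarchical federated learning with quantization: Convergence analysis and system design," arXiv:2103.14272.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

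[4] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[5] D. Zhou, P. Xu and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[6] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

[7] B. Woodworth, B. Bullins, O. Shamir and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

[8] K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

[9] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218.

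[10] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[11] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[12] Z. Tovmasyan, A. Maranjyan and P. Richtárik, "Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction," arXiv:2605.08871.

[13] L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," *Oper. Res.*, 1958.

[14] S.-Y. R. Li, R. W. Yeung and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, 2003.

[15] S. Jaggi et al., "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, 2005.

[16] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, 2012.

[17] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, 2015.

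[18] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[19] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689; "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.
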